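# Doubling the order of the regularization error for almost every Lipschitz state bound in semilinear elliptic optimal control

Claude

*Autonomous unpublished manuscript*

*Mathematics Subject Classification.* 49K20, 49M29, 28C20.

*Key words and phrases.* Optimal control, semilinear elliptic equation, state constraints, virtual control, error estimates, prevalence.

**Abstract.** The virtual control regularization is considered for a semilinear elliptic control problem in dimension $n\in\{2,3\}$ with box constraints on the control and a Lipschitz lower bound on the state. The known order of convergence is $1/(n+1)$ in both scaled regularization parameters. For almost every bound in the sense of prevalence, and every local solution with a linearized Slater condition and quadratic growth, we obtain the orders $2/(n+1)$, up to a logarithm, and $2$. They hold in the maximum norm and are best possible. An example shows that the order $1/(n+1)$ cannot be raised for all bounds.

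## 1 Introduction

This paper is concerned with the approximation of the state constrained problem

$$\left.\begin{aligned}\min\ &\tfrac12\|y-y_d\|_{L^2(\Omega)}^2+\tfrac\nu2\|u\|_{L^2(\Omega)}^2\\ &Ay+d(x,y)=u\ \text{ in }\Omega,\qquad \partial_{n_A}y=0\ \text{ on }\Gamma,\\ &u_a\le u\le u_b\ \text{ a.e. in }\Omega,\qquad y\ge y_c\ \text{ in }\bar\Omega.\end{aligned}\right\}\tag{P}$$

Here $\Omega\subset\mathbb R^n$, $n\in\{2,3\}$, is a bounded convex domain with $C^{1,1}$ boundary $\Gamma$. The remaining data are specified in Assumption 1.1.

The multiplier of the state constraint is only a measure [2], so (P) is usually regularized before it is solved. The virtual control concept of Krumbiegel and Rösch [12] replaces it by

$$\left.\begin{aligned}\min\ &\tfrac12\|y-y_d\|_{L^2(\Omega)}^2+\tfrac\nu2\|u\|_{L^2(\Omega)}^2+\tfrac{\psi(\varepsilon)}2\|v\|_{L^2(\Omega)}^2\\ &Ay+d(x,y)=u+\phi(\varepsilon)v\ \text{ in }\Omega,\qquad \partial_{n_A}y=0\ \text{ on }\Gamma,\\ &u_a\le u\le u_b,\qquad y\ge y_c-\xi(\varepsilon)v\ \text{ a.e. in }\Omega,\end{aligned}\right\}\tag{P$_\varepsilon$}$$

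where $\psi,\xi>0$ and $\phi\ge0$. Only the two quotients

$$\alpha=\frac{\xi(\varepsilon)}{\sqrt{\psi(\varepsilon)}},\qquad \beta=\frac{\phi(\varepsilon)}{\sqrt{\psi(\varepsilon)}}$$

matter. For $\beta=0$ one recovers the Moreau–Yosida regularization with penalty parameter $\alpha^{-2}$.

Krumbiegel, Neitzel and Rösch [11, Theorem 3.16] proved that a local solution $\bar u$ with a linearized Slater condition and a second order sufficient condition is approximated by local solutions of (P$_\varepsilon$) with

$$\|\bar u-\bar u_\varepsilon\|_{L^2(\Omega)}+\|\bar y-\bar y_\varepsilon\|_{L^2(\Omega)}\le c\,(\alpha+\beta)^{1/(n+1)}.\tag{1.1}$$

For the Moreau–Yosida method, Hintermüller, Schiela and Wollner [7] relate the order to the smoothness of $y-y_c$. Without further conditions on the multipliers, their argument gives $1/(n+1)$ for Lipschitz bounds and at most $2/(n+2)$ for smoother ones. Karl, Neitzel and Wachsmuth [10] treat augmented Lagrange subproblems under quadratic growth. All these arguments bound the *square* of the error by the constraint violation.

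We show that the square root is typically unnecessary. Fix all data except $y_c$. For almost every $y_c\in C^{0,1}(\bar\Omega)$, and every local solution with the linearized Slater condition and quadratic growth, Theorem 3.6 gives

$$\|\bar u-\bar u_\varepsilon\|_{L^\infty(\Omega)}+\|\bar y-\bar y_\varepsilon\|_{L^\infty(\Omega)}\le c\,\big(\alpha^{2/(n+1)}|\log\alpha|^{82}+\beta^2\big)\tag{1.2}$$

as $\alpha,\beta\to0$, together with an estimate for the multipliers. The order in $\alpha$ rises from $1/3$ to $2/3$ for $n=2$, and from $1/4$ to $1/2$ for $n=3$. Both values exceed $2/(n+2)$. No structure of the active set is assumed. The power of the logarithm has not been optimized.

"Almost every" is meant in the sense of prevalence of Hunt, Sauer and Yorke [8]. Concretely, the conclusion holds with probability one after an arbitrarily small multiple of an explicit random $C^1$ function is added to any given bound. The constant in (1.2) depends on the resulting bound, and a prescribed bound, such as a constant, may be exceptional. Exceptions cannot be avoided: Section 4 contains a Lipschitz bound for which the order of (1.1) in $\alpha$ is attained.

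The proof has two parts. In Section 2 we show that the optimal state almost surely touches the bound at finitely many points, and separates from it almost linearly. The underlying idea, that random weights exclude near ties, is that of the isolation lemma of Mulmuley, Vazirani and Vazirani [14]. Exponential variables are used for this purpose by Kalai and Vempala [9] and by Miller, Peng and Xu [13]. Here the idea is applied on all spatial scales, to a state that itself depends on the perturbation. In Section 3 we derive (1.2) from this structure. We use there that the control bound cuts off the poles of the adjoint state, an observation made by Casas [3] for finitely many state constraints.

We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and inner product of $L^2(\Omega)$, $\|\cdot\|_\infty$ for the maximum norm, and $\langle\cdot,\cdot\rangle$ for the pairing of $\mathcal M=C(\bar\Omega)^*$ with $C(\bar\Omega)$. Balls $B_r(x)$ are taken relative to $\bar\Omega$. Further, $\Pi$ is the projection onto $[u_a,u_b]$, $L(t)=\log(e+1/t)$, and $c,c'$ are generic positive constants.

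**Assumption 1.1**

- *$y_d\in L^2(\Omega)$ and $y_c\in C^{0,1}(\bar\Omega)$. The numbers $u_a\le u_b$ and $\nu>0$ are real.*
- *$Ay=-\sum_{i,j}\partial_{x_j}(a_{ij}\partial_{x_i}y)$ is uniformly elliptic with $a_{ij}\in C^{0,1}(\bar\Omega)$, and $\partial_{n_A}$ is its conormal derivative.*
- *$d$ is measurable in $x$ and of class $C^2$ in $y$. The functions $d,d_y,d_{yy}$ are bounded at $y=0$, and $d_{yy}$ is locally Lipschitz in $y$, uniformly in $x$.*
- *$d_y\ge0$, and $d_y\ge d_0>0$ on $E_\Omega\times\mathbb R$ for a set $E_\Omega\subset\Omega$ of positive measure.*

This is the setting of [11], with the last positivity condition read uniformly. Some such reading is needed for the state equation to be solvable, as $d=\arctan y$ shows.

## 2 Analysis of problem (P)

### 2.1 The state equation

Let $G$ be the control-to-state map, $U_{ad}=\{u\in L^2(\Omega):u_a\le u\le u_b\}$, and $f(u)=\frac12\|Gu-y_d\|^2+\frac\nu2\|u\|^2$. We use the following standard facts, see [2], [5], [11, Section 2.1].

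The map $G:L^2(\Omega)\to H^2(\Omega)\hookrightarrow C^{0,1/2}(\bar\Omega)$ is of class $C^2$, and $G,G'$ are Lipschitz on bounded sets. Weakly convergent controls have uniformly convergent states. The derivative $G'(u)$ is the solution operator of the conormal problem for $A+d_y(\cdot,Gu)$. It preserves positivity and satisfies $(G'(u)h,h)\ge0$. Its adjoint maps $\mathcal M$ to $L^2(\Omega)$ and $L^2(\Omega)$ to $C(\bar\Omega)$, with norms bounded for bounded $u$. The $W^{2,6}$ and $W^{2,4}$ estimates, together with $\|h\|_{L^4}^2\le\|h\|\|h\|_\infty$, give

$$\|Gu_1\|_{C^{1,1/2}}\le c,\qquad \|\nabla(Gu_1-Gu_2)\|_\infty\le c\|u_1-u_2\|^{1/2}\qquad\forall u_1,u_2\in U_{ad}.\tag{2.1}$$

The next lemma collects classical properties of Green's functions. Its proof is in the appendix.

**Lemma 2.1** *Let $\bar u\in U_{ad}$, $S=G'(\bar u)$ and $k_x=S^*\delta_x\ge0$. For $x_0\in\bar\Omega$ the following hold.*

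1. *$\|k_x-k_{x_0}\|\le c|x-x_0|^{1/2}$.*
2. *$k_{x_0}$ is continuous on $\bar\Omega\setminus\{x_0\}$. If $|x-x_0|\le\rho/2$, then $|k_x-k_{x_0}|\le c_\rho|x-x_0|$ outside $B_\rho(x_0)$.*
3. *For each $C$ there is $\rho>0$ such that $k_x\ge C$ on $B_\rho(x_0)$ for all $x\in B_\rho(x_0)$.*
4. *Finitely many $k_x$ with distinct poles are linearly independent on every ball in $\Omega$.*

### 2.2 Optimality conditions

**Definition 2.2** *A feasible control $\bar u$ with state $\bar y$ is a* regular solution *of* (P) *if it has the following two properties.*

- *Linearized Slater condition: $\bar y+G'(\bar u)(\hat u-\bar u)>y_c$ on $\bar\Omega$ for some $\hat u\in U_{ad}$.*
- *Quadratic growth: $f(u)\ge f(\bar u)+\kappa\|u-\bar u\|^2$ for some $\kappa>0$ and all feasible $u$ near $\bar u$ in $L^2(\Omega)$.*

The local solutions treated in [11] are regular, by [11, Proposition 2.9]. By [2], a regular solution has a multiplier $\bar\mu\in\mathcal M$ with

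$$\bar q=G'(\bar u)^*(\bar\mu+y_d-\bar y),\qquad \bar u=\Pi(\bar q/\nu),\qquad \bar\mu\ge0,\qquad\langle\bar\mu,\bar y-y_c\rangle=0.\tag{2.2}$$

Thus $\bar q$ is the negative of the usual adjoint state.

To compare different bounds we need uniform constants. For $M\in\mathbb N$, call a feasible $\bar u$ *$M$-regular* if

$$\bar y+G'(\bar u)(u_b-\bar u)\ge y_c+1/M,\tag{2.3}$$

$$f(u)+M\|(y_c-Gu)_+\|_\infty\ge f(\bar u)+\|u-\bar u\|^2/M\qquad\forall u\in U_{ad},\ \|u-\bar u\|<1/M.\tag{2.4}$$

A *class* is a pair $(M,B)$, where $B\subset L^2(\Omega)$ is a closed ball of radius $1/(3M)$ with centre in a fixed countable dense set. A solution belongs to this class if it is $M$-regular and lies in $B$. There are countably many classes.

**Lemma 2.3**

1. *A control is a regular solution if and only if it belongs to some class.*
2. *Let $u_1,u_2$ belong to the class $(M,B)$ for the bounds $y_c$ and $y_c+t\varphi$, respectively, where $t\ge0$ and $0\le\varphi\le1$. Then $\|u_1-u_2\|^2\le M^2t$.*
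3. *Let $y_c^k\to y_c$ uniformly, and let $u_k$ belong to $(M,B)$ for $y_c^k$, with multiplier $\mu_k$. Then a subsequence of $(u_k,\mu_k)$ converges, strongly and weakly-$*$, to a solution of the same class for $y_c$ and a multiplier of it.*

*Proof.* 1. An $M$-regular control is clearly regular. Conversely, let $\bar u$ be regular. Positivity of $G'(\bar u)$ allows $\hat u=u_b$, say with margin $\gamma>0$. For $u\in U_{ad}$ near $\bar u$, put $\Lambda=\|(y_c-Gu)_+\|_\infty$, $t=4\Lambda/\gamma$ and $u_t=u+t(u_b-u)$. Then $t$ is small and

$$Gu_t-y_c\ge-(1-t)\Lambda+t\gamma/2-ct^2\ge0.$$

Quadratic growth at $u_t$ and $\|u_t-u\|\le c\Lambda$ give (2.4) for large $M$.

2. By (2.4), $f(u_2)\ge f(u_1)+\|u_1-u_2\|^2/M$ and $f(u_1)+Mt\ge f(u_2)$.

3. Integrating (2.3) against $\mu_k$ and using (2.2) gives $\|\mu_k\|_{\mathcal M}\le cM$. Along a subsequence, $u_k\rightharpoonup u$ and $\mu_k\rightharpoonup^*\mu$. The states converge uniformly, so $G'(u_k)$ converges in norm to the compact operator $G'(u):L^2(\Omega)\to C(\bar\Omega)$. Hence the adjoint states converge in $L^2(\Omega)$, and so do the controls by the projection formula. Now pass to the limit in (2.2)–(2.4). ∎

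### 2.3 The active set for almost every bound

For $j\ge1$ let $\ell_j=2^{-j}$, and let $Z_j$ be a maximal $\ell_j$-separated subset of $\bar\Omega$. Fix $\varphi\in C^1(\mathbb R^n)$ with $0\le\varphi\le1$, $\varphi(x)=1$ for $|x|\le2$ and $\varphi(x)=0$ for $|x|\ge3$. Put $\varphi_{j,z}(x)=\varphi((x-z)/\ell_j)$ and

$$\omega=X_0+\sum_{j\ge1}j^{-3}\ell_j\sum_{z\in Z_j}X_{j,z}\,\varphi_{j,z},\tag{2.5}$$

where $X_0$ and the $X_{j,z}$ are independent with density $e^{-t}$ on $[0,\infty)$. On each level the supports have bounded overlap, and $\mathbb E\max_zX_{j,z}\le cj$. The expected $C^1$ norm of level $j$ is therefore at most $cj^{-2}$, and the series converges in $C^1(\bar\Omega)$ almost surely.

**Definition 2.4** *A Borel set $\mathcal N\subset C^{0,1}(\bar\Omega)$ is* negligible *if $\mathbb P(y_0+\sigma\omega\in\mathcal N)=0$ for every $y_0\in C^{0,1}(\bar\Omega)$ and every $\sigma>0$.*

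The law of $\omega$ gives positive mass to a compact subset of $C^1(\bar\Omega)$. Hence the complement of a negligible set is prevalent in the sense of [8].

In the probabilistic arguments, $y_c=y_0+\sigma\omega$ with $y_0$ and $\sigma$ fixed, and constants may depend on $\sigma$. We first show that, at a given resolution, there are few places where any feasible state can touch $y_c$.

**Lemma 2.5** *For $j\ge1$ and $z\in Z_j$ there are events $T_{j,z}$ with the following properties.*

1. *$T_{j,z}$ occurs if some feasible state equals $y_c$ at a point of $\bar B_{\ell_j}(z)$.*
2. *$T_{j,z}$ is preserved when $X_{j,z}$ is increased.*
3. *$\sum_{z\in Z_j}\mathbb P(T_{j,z})\le c\,j^{36}$.*

*Proof.* Put $\vartheta=j^{-4}$. Cover $\bar\Omega$ by at most $c\vartheta^{-2n}$ nonempty compact sets $W\subset\bar\Omega$ of diameter at most $\vartheta^2$. By (2.1), there is a set $\Theta\subset\mathbb R^n$ of at most $c\vartheta^{-n}$ points that approximates every vector $\nabla(Gu)(x)$, $u\in U_{ad}$, within $\vartheta$.

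For $\theta\in\Theta$ write $F(x)=y_c(x)-\theta\cdot x$. Let $T(z,W,\theta)$ be the event that some $x_0\in W\cap\bar B_{\ell_j}(z)$ satisfies

$$F(x)\le F(x_0)+c_1\vartheta|x-x_0|\qquad\forall x\in W.\tag{2.6}$$

Let $T_{j,z}$ be the union of these events over $W$ and $\theta$. Taylor expansion of a touching state and (2.1) give property 1 for a suitable constant $c_1$. Property 2 holds because $\varphi_{j,z}$ is maximal at $x_0$. There are at most $c\vartheta^{-3n}\le cj^{36}$ pairs $(W,\theta)$, so it remains to prove

$$\sum_{z\in Z_j}\mathbb P(T(z,W,\theta))\le c.\tag{2.7}$$

Given $z\in Z_j$, choose $z_i\in Z_i$ with $|z_i-z|\le\ell_i$ for $1\le i\le j$, and set $\Phi_z=\sum_{i=1}^j\ell_i\varphi_{i,z_i}$. Suppose that (2.6) holds. All $\varphi_{i,z_i}$ equal one at $x_0$. If $x\in W$ and $|x-x_0|\ge5\ell_j$, there is $i\le j$ with $5\ell_i\le|x-x_0|<10\ell_i$. Then $\varphi_{i,z_i}(x)=0$, and so

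$$\Phi_z(x_0)-\Phi_z(x)\ge\ell_i>|x-x_0|/10.$$

Consequently, after $10c_1\vartheta\Phi_z$ is added to $y_c$, the event

$$H_z=\{\text{all maximizers of }F\text{ on }W\text{ lie in }B_{6\ell_j}(z)\}$$

occurs. This addition increases $X_{i,z_i}$ by $10c_1\vartheta i^3/\sigma$, and these increments have sum at most $10c_1/\sigma$. A translation by finitely many nonnegative increments with sum $t$ multiplies the probability of an event by $e^{-t}$. Therefore

$$\mathbb P(T(z,W,\theta))\le e^{10c_1/\sigma}\,\mathbb P(H_z).$$

Since $Z_j$ is $\ell_j$-separated, only a bounded number of the events $H_z$ can occur together. This proves (2.7). ∎

**Definition 2.6** *Let $\bar u$ be a regular solution with active set $K=\{x\in\bar\Omega:\bar y(x)=y_c(x)\}$. It has* sharp contact *if either $K=\emptyset$, or $K$ is finite, $\bar u\not\equiv u_a$, and*

$$\bar y(x)-y_c(x)\ge c\,r\,L(r)^{-41},\qquad r=\operatorname{dist}(x,K),\quad x\in\bar\Omega\setminus K.\tag{2.8}$$

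**Proposition 2.7** *For all $y_c$ outside a negligible set $\mathcal N_1$, every regular solution has sharp contact.*

*Proof.* Fix a class $(M,B)$ and a level $j$, and write $\ell=\ell_j$. Let $z,z'\in Z_j$ with $4\ell\le|z-z'|\le14\ell$. Denote by $D_{z,z'}$ the set of bounds for which some solution of this class satisfies

$$\min_{\bar B_\ell(z)}(\bar y-y_c)=0,\qquad\min_{\bar B_\ell(z')}(\bar y-y_c)\le j^{-41}\ell.\tag{2.9}$$

This set is closed by Lemma 2.3(3).

Freeze all random variables except $X=X_{j,z}$. Suppose that two values $X^1<X^2$ lead to bounds in $D_{z,z'}$, with states $y_1,y_2$. The bounds differ by $t\varphi_{j,z}$, where $t=\sigma j^{-3}\ell(X^2-X^1)$. The function $\varphi_{j,z}$ equals one on $\bar B_\ell(z)$ and zero on $\bar B_\ell(z')$.

At a contact point of $y_1$ in $\bar B_\ell(z)$, feasibility of $y_2$ gives $y_2-y_1\ge t$. At a point realizing the second minimum in (2.9) for $y_2$, feasibility of $y_1$ gives $y_2-y_1\le j^{-41}\ell$. These points are at most $16\ell$ apart. By (2.1) and Lemma 2.3(2),

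$$t\le j^{-41}\ell+16\ell\,\|\nabla(y_2-y_1)\|_\infty\le j^{-41}\ell+c\,\ell\,t^{1/4}.$$

Hence $t\le2j^{-41}\ell+c\ell^{4/3}\le cj^{-41}\ell$, that is, $X^2-X^1\le cj^{-38}$.

The values of $X$ leading to $D_{z,z'}$, if there are any, thus lie in $[X^*,X^*+cj^{-38}]$, where $X^*$ is their infimum. They have probability at most $cj^{-38}e^{-X^*}$. By Lemma 2.5, $T_{j,z}$ occurs for every $X>X^*$, and these values have probability $e^{-X^*}$. Integration over the frozen variables yields

$$\mathbb P(y_c\in D_{z,z'})\le cj^{-38}\,\mathbb P(T_{j,z}).$$

Each $z$ has a bounded number of partners $z'$. The union $D_j$ of all these sets on level $j$ therefore has probability at most $cj^{-2}$. By the Borel–Cantelli lemma, $\limsup_jD_j$ is negligible.

Let $\mathcal N_1$ be the union of these sets over all classes, together with $\{y_c:\min(Gu_a-y_c)=0\}$. The last set is negligible because of the term $X_0$ in (2.5).

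Now let $y_c\notin\mathcal N_1$, and let $\bar u$ be regular with $K\ne\emptyset$. Then $\bar u\not\equiv u_a$. For $x_0\in K$ and small $r=|x-x_0|>0$, choose $j$ with $6\ell_j\le r<12\ell_j$. Choose $z,z'\in Z_j$ within $\ell_j$ of $x_0$ and $x$, respectively. Since $y_c\notin D_j$ for all large $j$, we obtain

$$\bar y(x)-y_c(x)>j^{-41}\ell_j\ge c\,rL(r)^{-41}$$

for all $r$ below a threshold independent of $x_0$. Thus $K$ is finite and (2.8) holds near $K$. Away from $K$ it follows by compactness. ∎

## 3 Analysis of problem (P$_\varepsilon$)

Throughout this section, $\bar u$ is a regular solution and $(\bar q,\bar\mu)$ satisfies (2.2). We put $S=G'(\bar u)$.

### 3.1 Optimality conditions and a priori bounds

With $w=\sqrt{\psi(\varepsilon)}\,v$, the state is $y=G(u+\beta w)$, the virtual control costs $\frac12\|w\|^2$, and the constraint reads $y+\alpha w\ge y_c$. The derivative $\alpha I+\beta G'(u+\beta w)$ of this constraint with respect to $w$ is coercive on $L^2(\Omega)$, hence surjective. Every local solution therefore has a multiplier $\mu\in L^2(\Omega)$ with

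$$\begin{gathered}q=G'(u+\beta w)^*(\mu+y_d-y),\qquad u=\Pi(q/\nu),\qquad w=\alpha\mu+\beta q,\\ \mu\ge0,\qquad y+\alpha w\ge y_c,\qquad\langle\mu,y+\alpha w-y_c\rangle=0.\end{gathered}\tag{3.1}$$

A solution of (3.1) is called a *stationary point*. We also admit $\alpha=\beta=0$, with $w=0$ and $\mu\in\mathcal M$. In that case (3.1) is the optimality system of (P).

The next lemma uses the localization argument of [4], as does [11].

**Lemma 3.1** *If $\alpha,\beta\to0$, then for small $\varepsilon$ there are local solutions of* (P$_\varepsilon$) *with $(u,w)\to(\bar u,0)$ in $L^2(\Omega)^2$.*

*Proof.* Let $\bar u$ be $M$-regular, and add the constraint $\|u-\bar u\|\le1/(2M)$. The pair $(\bar u,0)$ is feasible, so the direct method gives a minimizer $(u,w)$. Comparison with $(\bar u,0)$ shows that $\|w\|\le c$ and $f(u)+\frac12\|w\|^2\le f(\bar u)+c\beta$. Moreover, $\|(y_c-Gu)_+\|\le c(\alpha+\beta)$, so this function tends to zero uniformly by equicontinuity. Now (2.4) gives $\|u-\bar u\|^2/M+\frac12\|w\|^2\to0$. The added constraint is eventually inactive. ∎

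We call a stationary point *close* if $\alpha+\beta+\|u-\bar u\|+\|w\|\le r_0$. The number $r_0\in(0,1)$ depends on $\bar u$ and the data, and will be reduced finitely many times. We abbreviate

$$E=\|u-\bar u\|,\qquad\Lambda=\|(y_c-y)_+\|_\infty,\qquad s=\beta\|w\|,$$

$$\tau=\alpha^{2/(n+1)},\qquad\delta=\tau+\tau^{1/2}\beta+\beta^4,\qquad\eta=\tau L(\alpha)^{82}+\beta^2,$$

with $\eta=0$ if $\alpha=\beta=0$. Note that $\alpha\beta\le\tau$. Since $\|y-Gu\|_{C^{0,1/2}}\le cs$, (2.1) shows that for $|x-x'|=r$,

$$|(y-\bar y)(x)-(y-\bar y)(x')|\le c(E^{1/2}r+sr^{1/2}).\tag{3.2}$$

In particular, $y-y_c$ varies by at most $c(r+s^2)$ over a distance $r$.

**Lemma 3.2** *Close stationary points satisfy*

$$\|\mu\|_{\mathcal M}+\|q\|\le c,\qquad\Lambda\le c\delta,\qquad\|w\|^2+s\le c(\tau+\beta^2),\tag{3.3}$$

$$y\le y_c+c\alpha\beta\ \text{ on }\operatorname{supp}\mu,\qquad\alpha^2\mu\le\Lambda+c\alpha\beta.\tag{3.4}$$

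*Proof.* Complementarity gives

$$\langle\mu,y_c-y\rangle=\|w\|^2-\beta(q,w).\tag{3.5}$$

By (2.3) and continuity, $y+G'(u+\beta w)(u_b-u)\ge y_c+1/(2M)$. The projection formula gives $(q,u_b-u)\le\nu(u,u_b-u)$, and thus $\langle\mu,G'(u+\beta w)(u_b-u)\rangle\le c$. Since $\|q\|\le c(1+\|\mu\|_{\mathcal M})$, we obtain

$$\|\mu\|_{\mathcal M}/(2M)\le c+\beta\|q\|\|w\|\le c+cr_0^2\|\mu\|_{\mathcal M}.$$

This proves the first bound for small $r_0$.

Positivity of $G'(u+\beta w)^*$ gives $q\ge-c$. Where $\mu>0$ we thus have $y_c-y=\alpha w\ge\alpha^2\mu-c\alpha\beta$, which yields (3.4).

By (3.5), $\|w\|^2\le c(\Lambda+\beta^2)$. The remark after (3.2) leaves two possibilities.

- If $\Lambda\le cs^2$, then $\Lambda\le c\beta^2(\Lambda+\beta^2)$, and so $\Lambda\le c\beta^4$.
- Otherwise $y_c-y\ge\Lambda/2$ on a ball of radius $c'\Lambda$. As $(y_c-y)_+\le\alpha|w|$, it follows that $\Lambda^{n+2}\le c\alpha^2\|w\|^2\le c\tau^{n+1}(\Lambda+\beta^2)$. If $\Lambda\ge\tau$, this gives $\Lambda^2\le c\tau(\Lambda+\beta^2)$. In any case $\Lambda\le c(\tau+\tau^{1/2}\beta)$.

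Thus $\Lambda\le c\delta\le c(\tau+\beta^2)$, and the bounds for $w$ and $s$ follow. ∎

### 3.2 Convergence analysis

#### 3.2.1 Solutions with sharp contact

Assume that $\bar u$ has sharp contact, with $K=\{x_1,\dots,x_N\}$. Write

$$\bar\mu=\sum_i\bar m_i\delta_{x_i},\qquad k_i=k_{x_i},\qquad I_+=\{i:\bar m_i>0\}.$$

If $K\neq\emptyset$, then $\bar u\not\equiv u_a$ by definition and $\bar u\not\equiv u_b$ by (2.3). Since $\bar u$ is continuous on the connected set $\Omega\setminus K$, there is a closed ball $O\subset\Omega\setminus K$ on which $u_a<\bar u<u_b$.

If $K=\emptyset$, then $\mu=0$ at close stationary points by (3.4). In that case we take $O=\emptyset$, and all sums below are empty.

**Lemma 3.3** *At a close stationary point, $\operatorname{supp}\mu$ lies within distance $r_*=c(\eta+E^2)$ of $K$. Let $m_i$ be the mass of $\mu$ near $x_i$. There is a fixed $\rho>0$ such that*

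$$u=\bar u=u_b\quad\text{on }B_\rho(x_i),\ i\in I_+,\tag{3.6}$$

$$q-\bar q=\sum_i(m_i-\bar m_i)k_i+\zeta+\sum_iR_i,\qquad\zeta=S^*\big(\bar y-y+(d_y(\bar y)-d_y(y))q\big),\tag{3.7}$$

*where*

$$\|R_i\|\le c\,m_ir_*^{1/2},\qquad|R_i|\le cr_*\ \text{ outside }B_\rho(x_i),\tag{3.8}$$

$$|m-\bar m|+\|\zeta\|_\infty+\|u-\bar u\|_{L^\infty(O)}\le c(E+\eta).\tag{3.9}$$

*Proof.* Let $x\in\operatorname{supp}\mu\setminus K$, let $x_i$ be a nearest point of $K$, and put $r=|x-x_i|$. We have $(\bar y-y)(x_i)\le\Lambda$. Combining (2.8) with (3.2)–(3.4), we find

$$rL(r)^{-41}\le c\,(\delta+E^{1/2}r+sr^{1/2}).$$

We distinguish which term on the right is largest, and use $L(r)^{41}\le cr^{-1/4}$. If it is the second, then $r\le cE^2$. If it is the third, then $r\le cs^{4/3}\le c\eta$. If it is the first, then monotonicity of $L$ and Young's inequality give

$$r\le c\,\delta L(\delta)^{41}\le c(\tau+\tau^{1/2}\beta)L(\tau)^{41}+c\beta^2\le c\eta.$$

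This proves the assertion on the support.

Moving $(d_y(\bar y)-d_y(y))q$ to the right-hand side of the adjoint equation gives $q-\bar q=S^*(\mu-\bar\mu)+\zeta$. Here $\|\zeta\|_\infty\le c\|y-\bar y\|_\infty\le c(E+\eta)$. In particular, $q\ge S^*\mu-c$ and $\bar q\ge S^*\bar\mu-c$.

Choose $\rho$ so small that the balls $B_\rho(x_i)$ are disjoint and do not meet $O$. By Lemma 2.1(3), we may also require for $i\in I_+$ that $\bar q,q\ge\nu u_b$ on $B_\rho(x_i)$ whenever $\mu(B_\rho(x_i))\ge\bar m_i/2$. Reduce $r_0$ so that $r_*\le\rho/2$. Then (3.7) holds with

$$R_i=\int_{B_\rho(x_i)}(k_x-k_i)\,d\mu(x),$$

and (3.8) follows from Lemma 2.1(1) and (2).

Consider any sequence of stationary points with $\alpha+\beta+E+\|w\|\to0$, and let $m^*$ be a limit point of $m$. By (3.7) and (3.8),

$$\bar u=\Pi\Big(\big(\bar q+\sum_i(m_i^*-\bar m_i)k_i\big)/\nu\Big)\quad\text{on }O.$$

As $u_a<\bar u<u_b$ there, the sum vanishes on $O$, and $m^*=\bar m$ by Lemma 2.1(4). Hence $m\to\bar m$, and $q\to\bar q$ uniformly on $O$.

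For small $r_0$ we therefore have (3.6), and also $\nu(u-\bar u)=q-\bar q$ on $O$. Taking the $L^2(O)$ norm in (3.7) and using Lemma 2.1(4) again gives $|m-\bar m|\le c(E+\eta)$. The rest of (3.9) now follows from (3.7). ∎

**Proposition 3.4** *If $\bar u$ has sharp contact, then $E\le c\eta$ at every close stationary point. In particular, $\bar u$ is an isolated stationary point of* (P), *and its multiplier is unique.*

*Proof.* Suppose that no $r_0$ and $c$ have this property. Then there are stationary points with

$$\alpha+\beta+E+\|w\|\to0,\qquad E>0,\qquad\eta=o(E).$$

Along this sequence $r_*$, $s$, $\Lambda$ and $\alpha\beta$ are $o(E)$. Put $h=u-\bar u$. Then $y-\bar y=Sh+o(E)$ uniformly, and $q\to\bar q$ in $L^2(\Omega)$ by (3.7)–(3.9).

By (3.6), $h$ vanishes outside $\Omega'=\Omega\setminus\bigcup_{i\in I_+}B_\rho(x_i)$. Moreover,

$$\|R_i\|_{L^2(\Omega')}=o(E)\qquad\text{for all }i.\tag{3.10}$$

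For $i\in I_+$ this follows from the second bound in (3.8). For $i\notin I_+$ it follows from the first, since then $m_i\le cE$.

Let $\mathcal L(u)=f(u)-\langle\bar\mu,Gu-y_c\rangle$. Its gradient at $\bar u$ is $\pi=\nu\bar u-\bar q$, and

$$\mathcal L''(\bar u)h^2=\nu\|h\|^2+\int_\Omega(1+\bar q\,d_{yy}(\bar y))(Sh)^2\,dx.$$

*Step 1: the active points.* We claim that

$$(Sh)(x_i)\ge-o(E)\ \text{ for all }i,\qquad(Sh)(x_i)=o(E)\ \text{ if }m_i>0.\tag{3.11}$$

Indeed, $(Sh)(x_i)=(y-y_c)(x_i)+o(E)$ and $y-y_c\ge-\Lambda$. If $m_i>0$, a point of $\operatorname{supp}\mu$ lies within $r_*$ of $x_i$. Then (3.2) and (3.4) give $(y-y_c)(x_i)\le c(\alpha\beta+r_*+s^2)=o(E)$. Note that eventually $m_i>0$ for all $i\in I_+$.

*Step 2: the first order term.* The two projection formulas give, pointwise,

$$\pi h\ge0,\qquad\pi h+\nu h^2\le(q-\bar q)h.\tag{3.12}$$

Thus $\pi h$ vanishes outside $V=\{x\in\Omega':0<|\pi|\le|q-\bar q|\}$, and $\pi h\le|q-\bar q|^2/\nu$. We have $|V|\to0$, because $q\to\bar q$ in $L^2(\Omega)$. By (3.7), (3.9) and (3.10),

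$$0\le(\pi,h)\le cE^2\int_V\Big(1+\sum_ik_i\Big)^2dx+o(E^2)=o(E^2).\tag{3.13}$$

*Step 3: the second order term.* Integrate (3.12) and insert (3.7). This gives

$$\nu E^2\le\sum_i(m_i-\bar m_i)(Sh)(x_i)+(\zeta,h)+o(E^2).$$

The sum is $o(E^2)$ by (3.9) and (3.11), since $m_i=0$ implies $\bar m_i=0$. The definition of $\zeta$ yields

$$(\zeta,h)=-\int_\Omega(1+\bar q\,d_{yy}(\bar y))(Sh)^2\,dx+o(E^2).$$

Consequently,

$$\mathcal L''(\bar u)h^2\le o(E^2).\tag{3.14}$$

*Step 4: a comparison control.* By Lemma 2.1(4), there are bounded functions $h_i$ supported in $O$ with $(Sh_i)(x_l)=\delta_{il}$. Let $g_i(u)=(Gu-y_c)(x_i)$, so that $g_i(u)=(Sh)(x_i)+O(E^2)$. Put

$$t_i=-g_i(u)\ \ (i\in I_+),\qquad t_i=(-g_i(u))_+\ \ (i\notin I_+),\qquad u'=u+\sum_it_ih_i.$$

By (3.11), $t_i=o(E)$. By (3.9), $u'\in U_{ad}$ eventually. Since $g_i(u')=g_i(u)+t_i+O(E|t|)$, we have $g_i(u')=o(E^2)$ for $i\in I_+$, and $g_i(u')\ge-o(E^2)$ for all $i$. As $\pi=0$ on $O$, Taylor expansion with (3.13) and (3.14) gives

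$$f(u')-f(\bar u)=(\pi,h)+\tfrac12\mathcal L''(\bar u)h^2+\sum_i\bar m_ig_i(u')+o(E^2)\le o(E^2).$$

It remains to estimate the constraint violation of $u'$. There is none if $K=\emptyset$. Otherwise, at distance $r>0$ from $K$, (2.1) and (2.8) give

$$y_c-Gu'\le-c'rL(r)^{-41}+cE^{1/2}r+o(E^2).$$

The first two terms have a positive sum only if $r\le cE^2$. Hence $\|(y_c-Gu')_+\|_\infty=o(E^2)$. Inserting $u'$ in (2.4) now gives $E^2\le o(E^2)$, a contradiction.

The last assertions follow by taking $\alpha=\beta=0$ and using (3.9). ∎

#### 3.2.2 The error estimate

For the maximum norm we also need to exclude active points of zero mass.

**Lemma 3.5** *There is a negligible set $\mathcal N\supset\mathcal N_1$ such that, for $y_c\notin\mathcal N$, the multiplier of every regular solution has positive mass at each active point.*

*Proof.* Fix a class, a level $j$ and $z\in Z_j$. Let $Q$ be the set of bounds for which some solution of this class has an active point in $\bar B_{\ell_j}(z)$ and a multiplier with $\langle\bar\mu,\varphi_{j,z}\rangle=0$. This set is closed by Lemma 2.3(3).

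Freeze all variables except $X_{j,z}$. Let $\Sigma$ be the set of its values for which $y_c\in Q\setminus\mathcal N_1$. Take $X^1<X^2$ in $\Sigma$, with associated solutions $u_1,u_2$. The control $u_2$ is feasible for the first bound. Its multiplier annihilates the difference of the two bounds, so $u_2$ is also stationary for the first bound.

If $X^2$ is sufficiently close to $X^1$, then Lemma 2.3(2) and Proposition 3.4, applied to $u_1$, give $u_2=u_1$. This is impossible, since $u_1$ violates the second bound at its active point in $\bar B_{\ell_j}(z)$. Thus every point of $\Sigma$ is isolated from the right, and $\Sigma$ is countable. By Fubini's theorem, $Q\setminus\mathcal N_1$ is negligible.

Let $\mathcal N$ be the union of $\mathcal N_1$ and the countably many sets $Q$. Outside $\mathcal N_1$ the active points are isolated. An active point of zero mass would therefore place $y_c$ in one of the sets $Q$ with large $j$. ∎

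We arrive at the main result.

**Theorem 3.6** *Let Assumption 1.1 hold, and fix all data except $y_c$. There is a negligible set $\mathcal N\subset C^{0,1}(\bar\Omega)$ with the following property.*

*Let $y_c\notin\mathcal N$, and let $\bar u$ be any local solution of* (P) *satisfying the linearized Slater condition and quadratic growth. Then its active set is finite and its multiplier $\bar\mu$ is unique. If $\alpha=\xi/\sqrt\psi$ and $\beta=\phi/\sqrt\psi$ tend to zero as $\varepsilon\to0$, there are local solutions $(\bar u_\varepsilon,\bar v_\varepsilon)$ of* (P$_\varepsilon$) *with $(\bar u_\varepsilon,\sqrt\psi\,\bar v_\varepsilon)\to(\bar u,0)$ in $L^2(\Omega)^2$. Every family of stationary points with this convergence satisfies, for small $\varepsilon$,*

$$\|\bar u-\bar u_\varepsilon\|_\infty+\|\bar y-\bar y_\varepsilon\|_\infty+\|\bar\mu-\bar\mu_\varepsilon\|_{C^{0,1}(\bar\Omega)^*}\le c\,\big(\alpha^{2/(n+1)}|\log\alpha|^{82}+\beta^2\big).$$

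*The constant $c$ depends on the data and on $\bar u$, but not on $\varepsilon$ or the parameter functions.*

*Proof.* Take $\mathcal N$ from Lemma 3.5. By Proposition 2.7, $\bar u$ has sharp contact. Lemma 3.1 provides the local solutions. Proposition 3.4 gives uniqueness of $\bar\mu$ and $E\le c\eta$. Hence $r_*\le c\eta$ and $\|\bar y-\bar y_\varepsilon\|_\infty\le c(E+s)\le c\eta$.

By Lemma 3.5, every index belongs to $I_+$. The controls therefore agree on all the balls $B_\rho(x_i)$. Outside these balls, (3.7)–(3.9) give $|q-\bar q|\le c\eta$. The projection formula yields $\|\bar u-\bar u_\varepsilon\|_\infty\le c\eta$.

Finally, for Lipschitz functions $\chi$,

$$|\langle\bar\mu_\varepsilon-\bar\mu,\chi\rangle|\le c\,(|m-\bar m|+r_*)\|\chi\|_{C^{0,1}}\le c\eta\|\chi\|_{C^{0,1}}.\qquad∎$$

## 4 Sharpness of the error estimate

### 4.1 The exact order for almost every bound

**Proposition 4.1** *In the situation of Theorem 3.6, let the active set be nonempty and let $\beta\le\alpha^{1/2}$. Then, for small $\varepsilon$,*

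$$\|\bar u-\bar u_\varepsilon\|\ge c\,\alpha^{2/(n+1)}|\log\alpha|^{-82n}.$$

*Proof.* Here $\eta\le2\tau L(\alpha)^{82}$. The mass of $\bar\mu_\varepsilon$ tends to $\sum_i\bar m_i>0$, and its support has volume at most $c\eta^n$. By (3.4),

$$\tau^{n+1}=\alpha^2\le c\,\eta^n(\Lambda+\alpha\beta).$$

Moreover, $\Lambda\le\|\bar y-\bar y_\varepsilon\|_\infty\le c(E+s)$, and $s+\alpha\beta\le c\alpha^{1/2}\tau^{1/2}$ by (3.3). Thus

$$\tau L(\alpha)^{-82n}\le cE+c\alpha^{1/2}\tau^{1/2}.$$

The last term is smaller than $\tau$ by a positive power of $\alpha$, so it can be absorbed. ∎

**Remark 4.2** The order in $\beta$ cannot be raised either. Take $A=-\Delta$, $d(x,y)=y$, $\nu=1$, $y_d=1$, $u_a=0$, $u_b=1$ and any $y_c<0$. Then $\bar u=1/2$ and $\bar u_\varepsilon=1/(2+\beta^2)$.

### 4.2 An exceptional bound

**Proposition 4.3** *For $n=2,3$ there is a linear-quadratic problem satisfying Assumption 1.1 whose solution is regular and has a unique multiplier, and for which*

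$$\|\bar u-\bar u_\varepsilon\|\ge c\,\alpha^{1/(n+1)}$$

*along a sequence $\alpha\to0$ with $\beta=0$.*

*Proof.* Let $\Omega$ be the unit ball, $A=-\Delta$, $d(x,y)=y$ and $\nu=1$. Write $B_r=B_r(0)$. The Green's function $k_0$ with pole at the origin is positive, radial and strictly decreasing. Let $u_a=0$, and let $u_b$ be the value of $k_0$ at radius $1/2$. Put

$$\bar u=\min(k_0,u_b),\qquad y_d=\bar y=G\bar u,\qquad y_c=\bar y-g,\qquad g=\operatorname{dist}(\cdot,K),$$

where $K=\{0\}\cup\{t_k\mathbf e_1:k\ge2\}$ and $t_k=2^{-2^k}$.

Then (2.2) holds with $\bar\mu=\delta_0$. The problem is strongly convex and $u_b$ is a Slater point. For any multiplier $\mu$ we have $S^*\mu=k_0$ on $\{|x|>1/2\}$. By analytic continuation this holds on $\Omega\setminus K$, so $\mu=\delta_0$.

Put $t=t_k$, and choose $\alpha$ so that $\tau=t^2=t_{k+1}$. We must show that $E\ge ct$ for large $k$. Suppose instead that $E=o(t)$ along a subsequence. With $e=\bar y-y$, system (3.1) gives $\mu=\alpha^{-2}(e-g)_+$.

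By Lemmas 3.1 and 3.2, $\mu$ is bounded and its weak-$*$ limit points are multipliers of $\bar u$. Hence $\mu\rightharpoonup^*\delta_0$. The support of $\mu$ lies in shrinking neighbourhoods of $K\subset\bar B_{1/16}$, so $q\to k_0$ uniformly outside $B_{1/4}$. Lower semicontinuity of the Green's kernel gives $q>u_b$ on $B_{1/4}$ for large $k$. Therefore $-\Delta e+e=0$ in $B_{1/4}$, and

$$\|e\|_{C^1(B_{1/8})}\le cE=o(t).$$

On $K$ we have $e\le\Lambda\le c\tau$. Consequently $\operatorname{supp}\mu\subset\{g\le c\tau\}$. Also $e=e(0)+o(\tau)$ on $B_{2t}$.

Let $m'$ and $m''$ be the masses of $\mu$ inside and outside $B_{t/2}$. The first part is supported in $B_{c\tau}$. The second includes the contribution near $t\mathbf e_1$. Since $\alpha^2=\tau^{n+1}$,

$$m'\le c\,e(0)_+/\tau+o(1),\qquad m''\ge c'\big(e(0)/\tau-o(1)\big)_+^{n+1}.$$

As $m'+m''\to1$, the mass $m''$ stays bounded away from zero. It is carried by points with $x\cdot\mathbf e_1\ge t/2$. Thus

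$$\int_\Omega\sinh(x\cdot\mathbf e_1)\,\mu\,dx\ge c't-c\tau.\tag{4.1}$$

Now take $\chi\in C_c^\infty(\Omega)$ with $\chi(x)=\sinh(x\cdot\mathbf e_1)$ on $B_{2/3}$. The function $-\Delta\chi+\chi$ vanishes on $B_{2/3}$. Outside this ball, $u=q$ and $\bar u=k_0$ for large $k$. The adjoint equations and $\chi(0)=0$ give

$$\langle\mu,\chi\rangle=(u-\bar u,-\Delta\chi+\chi)-(e,\chi)\le cE=o(t).$$

This contradicts (4.1). ∎

For fixed $\alpha$, the solution of this example depends continuously on $\beta$. The lower bound therefore persists for sufficiently small positive $\beta$, as required in [11].

## Appendix

*Proof of Lemma 2.1.* We use $(k_x,h)=(Sh)(x)$ throughout.

1. This expresses the boundedness of $S:L^2(\Omega)\to C^{0,1/2}(\bar\Omega)$.

2. The boundedness of $S^*:L^2(\Omega)\to C(\bar\Omega)$ gives $\|Sh\|\le c\|h\|_{L^1}$. If $h$ vanishes on $B_\rho(x_0)$, local $W^{2,4}$ estimates up to the boundary [5] yield

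$$\|Sh\|_{C^1(\bar B_{\rho/2}(x_0))}\le c_\rho\|h\|_{L^1}.$$

Duality gives the asserted bound. Next approximate $\delta_{x_0}$ by probability densities with shrinking supports, and apply the same local estimates to $A^*$. This shows that $k_{x_0}$ is a $W^{2,4}_{\rm loc}$ solution of the homogeneous adjoint equation on $\bar\Omega\setminus\{x_0\}$, and so is continuous there.

3. Let $h\ge0$ be supported in $B_\rho(x_0)$. The function $z=Sh\ge0$ solves $Az=h-d_yz$, and $\|d_yz\|\le c\|h\|_{L^1}$. If $x_0\in\Gamma$, flatten the boundary and reflect evenly. If $n=2$, add a dummy variable. We obtain a uniformly elliptic divergence form equation with bounded coefficients in a fixed ball of $\mathbb R^3$.

By [6, Theorem 1.1], its Dirichlet Green's function is nonnegative and at most $c/|x-x'|$. It is at least $c'/|x-x'|$ for $x,x'$ near the centre. Since $z\ge0$, the function $z$ dominates the Green potential of its right-hand side. Hence

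$$z\ge(C_\rho-c)\|h\|_{L^1}\quad\text{on }B_\rho(x_0),$$

with $C_\rho=c'/\rho$ for $n=3$. For $n=2$, integration over the dummy variable gives $C_\rho=c'|\log\rho|$. As $h$ is arbitrary, the claim follows.

4. Solutions of second order elliptic equations with Lipschitz principal coefficients and bounded lower order coefficients have the unique continuation property [1]. A linear combination of the $k_x$ that vanishes on a ball therefore vanishes on the connected set obtained by removing the poles from $\Omega$. By parts 2 and 3, exactly one of the $k_x$ is unbounded near each pole. Hence all coefficients are zero. ∎
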